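# Residue Consistency Cuts for Dantzig-Wolfe Reformulations with General Linking Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies valid equalities, called residue cuts, for Dantzig-Wolfe reformulations whose linking variables need not be binary or bounded. A residue cut makes two blocks give the same weight to a residue class of their shared variables. On binary variables these are the consistency cuts of Clausen, Lusby and Ropke. We prove that, for any mixed-integer program with $d$ constraints and $n$ variables, the cuts for $\Delta$ moduli of size $O(d^2n^2\Delta^2)$ make the relaxation project exactly onto the convex hull of the feasible set. Here $\Delta$ is at most the largest absolute subdeterminant of the constraint matrix. If the blocks are arranged in a tree and neighbors share at most $w$ integer variables, this amounts to $(dn\Delta)^{O(w)}$ cuts per edge, whatever the objective, the right-hand side and the variable bounds. We also show that $\Omega(\Delta^w)$ cuts can be necessary for fixed $w$, and that a single modulus may have to be exponential in $\Delta$.

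*Keywords:* Integer programming, Dantzig-Wolfe reformulation, Cutting planes, Extended formulations

## 1 Introduction

*Dantzig-Wolfe (DW) reformulation* (Dantzig and Wolfe, 1960) strengthens the linear relaxation of a *mixed-integer program* (MIP) by convexifying groups of constraints separately. We apply it to

$$(\mathsf{MIP})\qquad \min\{cx \mid x\in X\},\qquad X=\{x\in G\mid Ax\le b\},$$

where $G=\mathbb Z^{n_1}\times\mathbb R^{n-n_1}$, the matrix $A\in\mathbb Z^{d\times n}$ has nonzero rows $a_1,\dots,a_d$, and $b$ is rational. Variable bounds, if any, are among the rows. A *decomposition* divides the rows into *blocks* $\mathcal S_1,\dots,\mathcal S_k$ and *coupling constraints* $\mathcal S_0$. A variable that belongs to several blocks is a *linking variable*. The DW relaxation only makes the blocks agree on the average value of each linking variable, and so it can leave a gap.

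The *consistency cuts* of Clausen et al. (2022) make two blocks agree on the weight of every assignment of their shared binary variables. Theorem 1 of that paper shows that the cuts close the gap under four conditions: there are no coupling constraints, the linking variables are binary, the blocks form a chain, and the blocks are bounded. A corollary covers bounded integer variables by binary expansion. With $w$ shared variables of $U$ values each, it uses $U^w$ cuts. The earlier arc-quantity constraints of Mingozzi and Roberti (2018) also use one cut per value.

Cifuentes et al. (2025) prove the Lagrangian form of this result for blocks arranged in a tree, and show that it fails on a cycle. Angulo and Dey (2026) compare several families of such cuts within a column-and-row generation algorithm. Both papers assume binary linking variables. The underlying fact, that consistent distributions can be glued along a tree, goes back to Vorob'ev (1962). It is also behind the extended formulations of Kolman and Koutecký (2015) and Bienstock and Muñoz (2018). All of these exact formulations grow with the number of values that the shared variables can take. The proximity theorem of Cook et al. (1986) can confine the variables to a small box, but the box depends on $b$ and $c$ and excludes feasible solutions.

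*Congruences* have been used to close duality gaps since Gomory (1965) and Bell and Shapiro (1977). Following Cslovjecsek et al. (2024), Eisenbrand and Rothvoss (2026) and Ligthart (2026) prove that the value function of a pure integer program is convex extensible on every residue class of one modulus that depends only on the matrix. Together with the gluing argument, this already gives a finite exact family of cuts for pure integer programs. However, their modulus is a common multiple of subdeterminants and can be exponential in the largest of them. Qu et al. (2026) use cuts with one slope and one intercept per residue class in multistage stochastic programs. This is the dual form of the cuts studied here. They prove exactness for a class of batch models and add hinge terms to obtain convergence in general.

Our bounds use the following parameter; compare Appa and Kotnyek (2004). For a nonsingular integer matrix $B$, let $\operatorname{den}(B)$ be the least positive integer $\delta$ such that $\delta B^{-1}$ is integer. The *denominators of $A$* are the numbers $\operatorname{den}(B)$ for the nonsingular square submatrices $B$ of $A$, and $\Delta$ is the largest denominator. Since $\operatorname{den}(B)$ divides $\det B$, the parameter $\Delta$ is at most the largest absolute subdeterminant. Adding variable bounds creates no new denominator other than 1.

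The paper makes three contributions. 1) We remove all four conditions from the theorem of Clausen et al. (2022). For integer linking variables, a fixed family of $(dn\Delta)^{O(w)}$ cuts per pair of neighboring blocks gives the whole convex hull for every right-hand side. Each coupling constraint adds at most one to the width $w$. Continuous linking variables are covered with the same kind of bound when $b$ is integer and the columns are restricted to a grid. The main step is to show that moduli of polynomial size suffice. 2) We obtain polynomial-size extended formulations for integer programs with bounded treewidth and polynomially bounded $\Delta$, with no bounds on the variables. 3) We show that the exponent $O(w)$ is optimal up to a constant factor, and that no single modulus gives a polynomial bound.

Section 2 sets up the reformulation. Section 3 defines the cuts and proves the upper and lower bounds. Section 4 applies them to a temporal knapsack problem, Section 5 discusses pricing and separation, and Section 6 concludes.

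## 2 Dantzig-Wolfe reformulation with general linking variables

Take any decomposition and any tree $T$ on the blocks $\{1,\dots,k\}$. Let $V_i$ be the set of variables of block $i$. It contains the variables that occur in $\mathcal S_i$, and every variable belongs to at least one block. We prepare the blocks in two steps.

First, a variable that belongs to two blocks is added to all blocks on the path between them in $T$, as Clausen et al. (2022) suggest for chains. The bounds on a variable, if it has any, are imposed in every block that contains it.

Second, each coupling constraint $l\in\mathcal S_0$ is written with partial sums. Assign each variable of the constraint to one block that contains it. Let $T_l$ be the smallest subtree containing these blocks, and choose a root of $T_l$. For each $i\in T_l$ we introduce a variable $s_{il}$ and add to block $i$ the equation

$$s_{il}=\sum_{v\text{ assigned to }i}a_{lv}x_v+\sum_{j\text{ child of }i\text{ in }T_l}s_{jl}.\tag{1}$$

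The partial sums in this equation are added to $V_i$. The root $i$ also receives the constraint $s_{il}\le b_l$.

Now the blocks that contain any given variable form a subtree of $T$. Every row $l$ is enforced in some block $i(l)$ by an inequality $\bar a_lp\le b_l$ on the vector $p$ of variables of that block. This inequality is either the row itself or the constraint on its last partial sum. For an edge $ij$ of $T$ we put $\mathcal X_{ij}=V_i\cap V_j$, and the *width* is $w=\max_{ij}|\mathcal X_{ij}|$. For a chain without coupling constraints, $T$ can be taken to be the chain, and no variables are added. Throughout, $d$, $n$ and $\Delta$ refer to the original matrix $A$.

Let $X_i\subseteq\mathbb R^{V_i}$ be the set of points that satisfy the constraints and the integrality requirements of block $i$. We call these points *columns*. The DW relaxation, denoted $(\mathsf{DW})$, minimizes $cx$ subject to

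$$\sum_{p\in X_i}\lambda_{ip}\,p=(x,s)_{V_i},\qquad \sum_{p\in X_i}\lambda_{ip}=1,\qquad \lambda_i\ge0\qquad\forall i\in\{1,\dots,k\},\tag{2}$$

where each $\lambda_i$ has finitely many nonzero entries.

We use the following theorem of Meyer (1974): the convex hull of the points of a rational polyhedron that are integer in prescribed coordinates is a polyhedron. In particular, $\operatorname{conv}X$ is closed.

### 2.1 Example

Consider the integer program

$$\min\ y_2-y_1\quad\text{subject to}\quad 0\le x-3y_1\le2,\quad 0\le x-3y_2\le 2,\quad x,y_1,y_2\in\mathbb Z,$$

where block $i$ holds the constraints on $y_i$. Both $y_1$ and $y_2$ equal $\lfloor x/3\rfloor$, so the optimal value is 0. For any integer $j$, let block 1 give weight $1/3$ to $(x,y_1)=(3j,j)$ and weight $2/3$ to $(3j+3,j+1)$. Let block 2 give weight 1 to $(x,y_2)=(3j+2,j)$. This is a solution of $(\mathsf{DW})$ with value $-2/3$.

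A cut that equates the weights of a single value of $x$ removes this solution for at most two values of $j$. Hence no finite set of such cuts closes the gap. With the bounds $0\le x\le3U$, at least $U/2$ of them are needed.

## 3 Residue cuts

Let $m$ be a positive integer. Two real numbers are *congruent modulo $m$* if their difference lies in $m\mathbb Z$. A *pattern* for the edge $ij$ is a vector $q\in[0,m)^{\mathcal X_{ij}}$. A column *matches* $q$ if it is congruent to $q$ modulo $m$ on every variable of $\mathcal X_{ij}$.

**Proposition 1.** *The residue cuts*

$$\sum_{p\in X_i\text{ matching }q}\lambda_{ip}=\sum_{p\in X_j\text{ matching }q}\lambda_{jp}\qquad\text{for all edges }ij\text{ of }T\text{ and all patterns }q\tag{3}$$

*can be added to $(\mathsf{DW})$, for any set of moduli, without excluding any $x\in\operatorname{conv}X$.*

*Proof.* Given $x\in X$, compute $s$ from (1) and let block $i$ give weight 1 to $(x,s)_{V_i}$. This satisfies (2) and (3). Convex combinations of such solutions satisfy them as well. ∎

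If the shared variables take only integer values, then only the at most $m^w$ integer patterns matter. If they are binary and $m\ge2$, then (3) is exactly the family of consistency cuts.

### 3.1 Example

In Section 2.1, every column of block $i$ has $y_i=(x-(x\bmod 3))/3$. By (2), the blocks agree on the average of $x$. By the three residue cuts with $m=3$, they agree on the average of $x\bmod3$. Hence $y_1=y_2$ in the relaxation, and the gap is closed.

### 3.2 Theoretical properties of residue cuts

For a set $M$ of moduli, let $P(M)$ be the set of vectors $x$ that extend to a solution of (2) satisfying (3) for all $m\in M$. Define

$$N=3d^2(n+1)^2\Delta^2.$$

We call $M$ *sufficient* if every denominator of $A$ has a multiple $m\in M$ with $m\ge N$. The set $M_0=\{N,N+1,\dots,N+\Delta-1\}$ is always sufficient.

**Theorem 1.** *For any MIP, any decomposition, any tree $T$ and any sufficient set $M$,*

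$$P(M)=\operatorname{conv}X.$$

*If the linking variables take only integer values, the choice $M=M_0$ uses at most*

$$\Delta\,\bigl(2d(n+1)\Delta\bigr)^{2w}$$

*cuts per edge of $T$. These cuts do not depend on $b$ or $c$.*

Thus the relaxation has the same optimal value as $(\mathsf{MIP})$, also in the infeasible and unbounded cases. Every optimal vertex of $P(M)$ is an optimal solution of $(\mathsf{MIP})$.

The proof has two parts. Lemma 1 connects the residue cuts to the sets

$$Z_m=\{z\in AG+m\mathbb Z^d\mid z\le b\}.$$

Proposition 3 shows that these sets determine $\operatorname{conv}X$. It rests on Proposition 2, which is the core of the argument and is proved through Lemmas 2 to 6. We begin with the gluing argument of Vorob'ev (1962), applied to residues.

**Lemma 1.** *For each block $i$, let $\lambda_i$ be a probability distribution on finitely many points of $\mathbb R^{V_i}$ that meet the integrality requirements and satisfy the equations (1) of the block modulo $m$. Assume that neighboring blocks give the same weight to every pattern modulo $m$. Then there are random points $p^i$ with distributions $\lambda_i$ and a random $r\in G$ such that all copies of each variable are congruent modulo $m$, and*

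$$\bar a_lp^{i(l)}\equiv a_lr\pmod m\qquad\forall l\in\{1,\dots,d\}.$$

*Proof.* Draw $p^1$ from $\lambda_1$ and move outwards along $T$. When crossing an edge from $i$ to $j$, draw $p^j$ from $\lambda_j$ conditioned on matching the same pattern as $p^i$. That pattern has the same positive weight in both blocks, so this is well defined and $p^j$ has distribution $\lambda_j$. The blocks containing a variable form a subtree, so all its copies are congruent.

Let $r_v$ be any copy of $x_v$. Then $r\in G$. As $A$ is integer, the claimed congruence holds for every row that lies in a block. For $l\in\mathcal S_0$, use (1) and induction from the leaves of $T_l$. The value of $s_{il}$ in $p^i$ is congruent to the sum of $a_{lv}r_v$ over the variables assigned to $i$ and its descendants. At the root this sum is $a_lr$. ∎

Let $L=A\mathbb R^n$ and $\Lambda=AG$. Thus $\Lambda$ is an additive subgroup of the subspace $L\subseteq\mathbb R^d$.

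**Proposition 2.** *Let $F(z)=\sum_{l=1}^df_l(z_l)$, where each $f_l:\mathbb R\to\mathbb R$ is convex, and assume that $F$ attains its minimum over $\Lambda$. Then there are a vector $\pi$ with $\pi A=0$ and a denominator $\delta$ of $A$ such that, for every multiple $m\ge N$ of $\delta$,*

$$F(z)-\pi z\ \ge\ \min_\Lambda F\qquad\forall z\in\Lambda+m\mathbb Z^d.$$

The plan is to move a point $z\in mu+\Lambda$ back to $\Lambda$ in two steps. The first step removes most of $mu$ and saves a certain amount per unit removed. The second step removes the rest at a cost per unit that is only polynomially larger. The vector $\pi$ and the denominator $\delta$ are chosen to make the second step cheap for all $u$ at once.

We need some notation. Let $\hat A$ consist of $\rho=\operatorname{rank}A$ linearly independent columns of $A$, so that $L=\hat A\mathbb R^\rho$ and $\hat A\mathbb Z^\rho\subseteq\Lambda$. A *basis* is a set $J$ of $\rho$ rows such that $\hat A_J$ is nonsingular, and we write $\delta_J=\operatorname{den}(\hat A_J)\le\Delta$. For $u\in\mathbb R^d$, let

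$$u^J=u-\hat A\hat A_J^{-1}u_J.$$

This is the unique point of $u+L$ that vanishes on $J$. For integer $u$ we have

$$\delta_Ju^J\in(\delta_Ju+\Lambda)\cap\mathbb Z^d,\qquad\text{and hence}\qquad u^J_l\ne0\ \Rightarrow\ |u^J_l|\ge1/\Delta.\tag{4}$$

The next two lemmas adapt the proximity arguments of Cook et al. (1986) and Hochbaum and Shanthikumar (1990).

**Lemma 2.** *Let $O$ be a closed orthant of $\mathbb R^d$.*

*(a) Every point of $L\cap O$ can be written as $\sum_{\nu=1}^n\mu_\nu g_\nu$ with $\mu_\nu\ge0$, $g_\nu\in\Lambda\cap O$ and $\|g_\nu\|_\infty\le\Delta$.*

*(b) Every point of $(u+L)\cap O$ is a convex combination of at most $n+1$ points $u^J\in O$, plus a point of $L\cap O$.*

*Proof.* The polyhedron $\{\xi\in\mathbb R^\rho\mid u+\hat A\xi\in O\}$ contains no line. Each vertex has $\rho$ linearly independent tight rows, and so corresponds to a point $u^J$.

Each extreme ray of the cone $\{\xi\mid\hat A\xi\in O\}$ has $\rho-1$ linearly independent tight rows. It is generated by an integer vector $\xi$ whose entries have greatest common divisor 1. If $(\hat A\xi)_l\neq0$, then $l$ and these tight rows form a basis $J$, and $\xi/(\hat A\xi)_l$ is a column of $\hat A_J^{-1}$. Therefore $(\hat A\xi)_l$ divides $\delta_J$, which gives $\|\hat A\xi\|_\infty\le\Delta$. Both claims now follow from the theorems of Minkowski-Weyl and Carathéodory. ∎

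Translating by a minimizer and subtracting constants does not affect Proposition 2, because $\pi$ vanishes on $L$. We therefore assume that $f_l(0)=0$ for all $l$ and that $F\ge0$ on $\Lambda$.

Let $\alpha_l$ and $\beta_l$ be subgradients of $f_l$ at $-n\Delta$ and $n\Delta$, respectively. Let $\tilde f_l$ agree with $f_l$ on $[-n\Delta,n\Delta]$ and continue affinely, with slope $\alpha_l$ to the left and slope $\beta_l$ to the right. Then $\tilde f_l$ is convex and $\tilde f_l\le f_l$.

**Lemma 3.** *The function $\tilde F(z)=\sum_l\tilde f_l(z_l)$ is nonnegative on $\Lambda$.*

*Proof.* Write $z\in\Lambda$ as in Lemma 2(a), for an orthant $O$ containing $z$, and put $z^0=z-\sum_\nu\lfloor\mu_\nu\rfloor g_\nu$. The points $z^0$ and $g_\nu$ lie in $\Lambda\cap O$ and in the box $[-n\Delta,n\Delta]^d$, on which $\tilde F=F$. A convex function that vanishes at 0 is superadditive on each of the two half-lines. Hence

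$$\tilde F(z)\ge \tilde F(z^0)+\sum_\nu\lfloor\mu_\nu\rfloor\tilde F(g_\nu)=F(z^0)+\sum_\nu\lfloor\mu_\nu\rfloor F(g_\nu)\ge0.\qquad∎$$

Since $\tilde F\le F$, it is enough to prove Proposition 2 for $\tilde F$, which we rename $F$. Define

$$H(z)=\sum_{l=1}^d\max\{\alpha_lz_l,\beta_lz_l\},\qquad\psi(u)=\inf_{z\in u+L}H(z).$$

The function $H$ is subadditive, positively homogeneous and linear on each orthant. All slopes of $f_l$ lie in $[\alpha_l,\beta_l]$, so

$$F(z+h)\le F(z)+H(h)\qquad\forall z,h\in\mathbb R^d.\tag{5}$$

Taking $z=0$ shows that $H\ge0$ on $\Lambda$. Positive multiples of points of $\Lambda$ are dense in $L$, so $H\ge0$ on $L$. By Lemma 2(b), the infimum defining $\psi(u)$ is therefore attained at some point $u^J$. The function $\psi$ is positively homogeneous as well. We write $e_l$ for the $l$th unit vector.

**Lemma 4.** *There is a vector $\pi$ with $\pi A=0$ such that, after each $f_l(t)$ is replaced by $f_l(t)-\pi_lt$, the numbers $\omega_l=\min\{-\alpha_l,\beta_l\}$ satisfy*

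$$\omega_l\ge0\qquad\text{and}\qquad\psi(\pm e_l)\le2d\,\omega_l\qquad\forall l\in\{1,\dots,d\}.$$

*Proof.* By linear programming duality, $\psi(u)=\max\{yu\mid y\in Y\}$, where $Y=\{y\mid yA=0,\ \alpha\le y\le\beta\}$. This polytope is nonempty because $\psi$ is finite. For each $l$, choose one point of $Y$ that maximizes $y_l$ and one that minimizes it. Let $\pi$ be the average of these $2d$ points. The replacement shifts $\alpha$, $\beta$ and $Y$ by $-\pi$.

After the shift, the $l$th coordinate ranges over $[-\psi(-e_l),\psi(e_l)]$ on $Y$. The number 0 is the average of $2d$ numbers in this interval, among which are both endpoints. Thus $\psi(e_l)$ and $\psi(-e_l)$ are nonnegative, and each is at most $2d-1$ times the other. The lemma follows from $\psi(e_l)\le\beta_l$ and $\psi(-e_l)\le-\alpha_l$. ∎

We make this replacement from now on. It does not change $F$ on $L$, so $F\ge0$ on $\Lambda$ still holds, and so does (5). In addition,

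$$H(z)\ge\sum_{l=1}^d\omega_l|z_l|\ge0,\tag{6}$$

and hence $\psi\ge0$. It remains to choose $\delta$ and to show that $F\ge0$ on $\Lambda+m\mathbb Z^d$. We take $\delta$ from a basis of maximum weighted volume, a device found for example in Knuth (1985).

**Lemma 5.** *There is a denominator $\delta$ of $A$ such that, for every $u\in\mathbb Z^d$ and every multiple $t\ge0$ of $\delta$, some $h\in-tu+\Lambda$ satisfies*

$$H(h)\le d(d-1)(2t+3\Delta^2)\,\psi(u).$$

*Proof.* For $\varepsilon>0$, consider a basis $J$ that maximizes $|\det\hat A_J|\prod_{l\in J}(\omega_l+\varepsilon)$. Some basis $J$ is a maximizer along a sequence $\varepsilon\to0$. Fix it, and put $\delta=\delta_J$ and $C=\hat A\hat A_J^{-1}$.

Let $l\notin J$ and $l'\in J$. By Cramer's rule, replacing $l'$ by $l$ multiplies $|\det\hat A_J|$ by $|C_{ll'}|$. Maximality gives $(\omega_l+\varepsilon)|C_{ll'}|\le\omega_{l'}+\varepsilon$, and in the limit $\omega_l|C_{ll'}|\le\omega_{l'}$. Let $z\in u+L$ attain $\psi(u)$. Then $u^J=z-Cz_J$, so (6) yields

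$$\omega_l|u^J_l|\le\omega_l|z_l|+\sum_{l'\in J}\omega_{l'}|z_{l'}|\le\psi(u)\qquad\forall l\notin J.\tag{7}$$

Next we claim that for every $l$ and every integer $a$ there is an $h^l\in ae_l+\Lambda$ with

$$H(h^l)\le d\,(2|a|+3\Delta)\,\omega_l.\tag{8}$$

Choose $\sigma\in\{-1,1\}$ with $H(\sigma e_l)=\omega_l$. If $\sigma a\ge0$, take $h^l=ae_l$. Otherwise, let $g=(-\sigma e_l)^{J'}$ attain $\psi(-\sigma e_l)$, and let $a'$ be the least multiple of $\delta_{J'}$ with $a'\ge|a|$. Take

$$h^l=a'g+(a'-|a|)\sigma e_l.$$

By (4), $h^l\in-\sigma|a|e_l+\Lambda=ae_l+\Lambda$. By Lemma 4, $H(h^l)\le2d(|a|+\Delta)\omega_l+\Delta\omega_l$. This proves (8).

Finally, $-tu^J$ is an integer vector in $-tu+\Lambda$ with at most $d-1$ nonzero entries. Apply (8) to each nonzero entry $a=-tu^J_l$. Since $\Delta\le\Delta^2|u^J_l|$ by (4), inequality (7) gives

$$H(h^l)\le d(2t+3\Delta^2)\,\omega_l|u^J_l|\le d(2t+3\Delta^2)\,\psi(u).$$

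The sum $h$ of these vectors $h^l$ has the required properties. ∎

**Lemma 6.** *Let $m$ be a positive multiple of $\delta$, let $u\in\mathbb Z^d$ and let $z\in mu+\Lambda$. Then there are a multiple $t$ of $\delta$ with $0\le t\le(n+1)^2\Delta^2$ and a point $z'\in tu+\Lambda$ such that*

$$F(z')\le F(z)-(m-t)\psi(u).$$

*Proof.* Let $O$ be a closed orthant containing $z$. Lemma 2(b), applied to $z/m$, gives

$$z=\sum_{\nu=1}^{n+1}\tau_\nu u^{J_\nu}+g,\qquad\tau_\nu\ge0,\qquad\sum_\nu\tau_\nu=m,$$

where $g$ and all $u^{J_\nu}$ lie in $O$. Let $\theta_\nu$ be the largest multiple of $\delta\delta_{J_\nu}$ that does not exceed $\max\{0,\tau_\nu-n\Delta^2\}$. Then $0\le\tau_\nu-\theta_\nu\le(n+1)\Delta^2$. Put

$$h'=\sum_\nu\theta_\nu u^{J_\nu},\qquad z'=z-h',\qquad t=m-\sum_\nu\theta_\nu.$$

The number $t$ is a multiple of $\delta$ in the stated range. By (4), $h'\in(m-t)u+\Lambda$, so $z'\in tu+\Lambda$.

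Both $h'$ and $z'=\sum_\nu(\tau_\nu-\theta_\nu)u^{J_\nu}+g$ are sums of vectors in $O$, so no cancellation occurs in any coordinate. If $h'_l\ne0$, then $\theta_\nu>0$ and $u^{J_\nu}_l\ne0$ for some $\nu$. For this $\nu$ we have $\tau_\nu-\theta_\nu\ge n\Delta^2$, and (4) gives $|z'_l|\ge n\Delta$. Hence $f_l$ is affine between $z'_l$ and $z_l$, with slope $\beta_l$ if $h'_l>0$ and slope $\alpha_l$ if $h'_l<0$. Consequently,

$$F(z)-F(z')=H(h')\ge\psi((m-t)u)=(m-t)\psi(u).\qquad∎$$

*Proof of Proposition 2.* Take $\pi$ from Lemma 4 and $\delta$ from Lemma 5. Let $m\ge N$ be a multiple of $\delta$, and let $z\in mu+\Lambda$ with $u\in\mathbb Z^d$. Take $t$ and $z'$ from Lemma 6, and then $h$ from Lemma 5. Since $z'+h\in\Lambda$, inequality (5) gives

$$0\le F(z'+h)\le F(z')+H(h)\le F(z)-\bigl[m-t-d(d-1)(2t+3\Delta^2)\bigr]\psi(u).$$

Both $t$ and $3\Delta^2$ are at most $(n+1)^2\Delta^2$. Therefore

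$$t+d(d-1)(2t+3\Delta^2)\le\bigl(1+3d(d-1)\bigr)(n+1)^2\Delta^2\le N\le m.$$

As $\psi(u)\ge0$, we conclude that $F(z)\ge0$. ∎

An exact penalty carries this result over to the constraints of $(\mathsf{MIP})$.

**Proposition 3.** *Let $M$ be sufficient. If $A\bar x\in\operatorname{conv}Z_m$ for all $m\in M$, then $\bar x\in\operatorname{conv}X$.*

*Proof.* If $X\neq\emptyset$, let $c'x\ge\gamma$ be any inequality valid for $X$. If $X=\emptyset$, take $c'=0$ and $\gamma=1$. Since $\operatorname{conv}X$ is closed, it is enough to prove $c'\bar x\ge\gamma$.

Let $\phi(x)=\sum_l\max\{0,a_lx-b_l\}$. By Meyer's theorem,

$$Q=\operatorname{conv}\{(x,t)\in G\times\mathbb R\mid t\ge\phi(x)\}$$

is a polyhedron. Its points with $t\le0$ form the set $\operatorname{conv}X\times\{0\}$. There is a $K\ge0$ such that $c'x+Kt\ge\gamma$ on $Q$. For $X\ne\emptyset$, this follows by dualizing the constraint $t\le0$ in the linear program $\min\{c'x\mid(x,t)\in Q,\ t\le0\}$. For $X=\emptyset$, it follows because the minimum of $t$ over $Q$ is attained and positive.

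The minimum of $c'x+Kt$ over $Q$ is attained, and hence it is attained at one of the points that generate $Q$. Thus $c'x+K\phi(x)$ attains its minimum over $G$, and this minimum is at least $\gamma$. In particular, $c'$ vanishes on every integer vector in the kernel of $A$. These vectors span the kernel, so $c'=\eta A$ for some $\eta$.

Apply Proposition 2 to $f_l(t)=\eta_lt+K\max\{0,t-b_l\}$, for which $F(Ax)=c'x+K\phi(x)$. Choose a multiple $m\in M$ of $\delta$ with $m\ge N$. On $Z_m$ we have $F(z)=\eta z$. Therefore $(\eta-\pi)z\ge\gamma$ holds on $Z_m$ and on its convex hull. Taking $z=A\bar x$ and using $\pi A=0$ gives $c'\bar x\ge\gamma$. ∎

*Proof of Theorem 1.* Proposition 1 gives $\operatorname{conv}X\subseteq P(M)$. Conversely, let $(x,s,\lambda)$ satisfy (2) and the cuts, and fix $m\in M$. Take the random columns of Lemma 1 and put $z_l=\bar a_lp^{i(l)}$. Then $z\le b$ and $z\in Ar+m\mathbb Z^d$, so $z\in Z_m$.

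By (2), the expectation of $p^i$ is $(x,s)_{V_i}$. In particular $(x,s)$ satisfies (1), and so the expectation of $z$ is $Ax$. Hence $Ax\in\operatorname{conv}Z_m$ for every $m\in M$, and Proposition 3 gives $x\in\operatorname{conv}X$.

For the count, each of the $\Delta$ moduli $m\in M_0$ is at most $4d^2(n+1)^2\Delta^2$ and contributes at most $m^w$ cuts per edge. ∎

When all linking variables are binary, congruent copies are equal for any $m\ge2$. Lemma 1 then writes every feasible $\lambda$ as an average of integer feasible ones, which recovers the theorem of Clausen et al. (2022) and its version for trees.

Theorem 1 also holds for continuous linking variables, but they have infinitely many patterns. The next result makes the family finite.

**Corollary 1.** *Assume that $b$ is integer. Keep only the columns $p$ for which $\delta p$ is integer for some $\delta\in\{1,\dots,\Delta\}$. Then $P(M_0)=\operatorname{conv}X$ still holds, and at most $\Delta^{w+2}(2d(n+1)\Delta)^{2w}$ cuts per edge are needed, whatever the types of the linking variables.*

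*Proof.* Removing columns can only shrink $P(M_0)$. As in Proposition 1, the smaller set is convex and contains every $x\in X$ such that $\delta x$ is integer for some $\delta\le\Delta$.

Now take any $x\in X$. Fix its integer variables, and restrict each continuous variable to $[\lfloor x_v\rfloor,\lceil x_v\rceil]$. Together with $Ax\le b$, this defines a polytope inside $X$ that contains $x$. At a vertex, the coordinates that are not at one of these integer bounds solve a nonsingular square subsystem of $A$ with an integer right-hand side. Hence every vertex has a common denominator of at most $\Delta$, and $x$ lies in the smaller set.

Finally, each of the $\Delta^2$ pairs $(\delta,m)$ gives at most $(\delta m)^w$ patterns. ∎

For small blocks, the columns can be replaced by their residues.

**Corollary 2.** *Assume that all variables are integer and that $|V_i|\le\kappa$ for all $i$. Then $\operatorname{conv}X$ has an extended formulation with at most $\Delta\bigl(d+k(N+\Delta)^\kappa\bigr)$ inequalities.*

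*Proof.* For each $m\in M_0$ and each block $i$, introduce weights $\lambda^m_{ip}\ge0$, summing to one, on the points $p\in\{0,\dots,m-1\}^{V_i}$ that satisfy the equations (1) of the block modulo $m$. Require neighboring blocks to give the same weight to every pattern modulo $m$, and impose

$$a_lx+\sum_p\lambda^m_{i(l),p}\,\bigl((b_l-\bar a_lp)\bmod m\bigr)\le b_l\qquad\forall l\in\{1,\dots,d\}.\tag{9}$$

Any $x\in X$ satisfies these constraints if weight 1 is put on its residues, because a nonnegative slack is at least its remainder modulo $m$.

Conversely, given a solution, apply Lemma 1 and put $z_l=b_l-\bigl((b_l-\bar a_lp^{i(l)})\bmod m\bigr)$. Then $z\in Z_m$, and (9) says that $Ax$ is at most the expectation of $z$. Since $Z_m-me_l\subseteq Z_m$, the set $\operatorname{conv}Z_m$ is closed under decreasing coordinates. Thus $Ax\in\operatorname{conv}Z_m$ for all $m\in M_0$, and Proposition 3 applies. ∎

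Suppose that the graph joining two variables whenever they share a constraint has treewidth $\tau$. The bags of a tree decomposition can serve as blocks, with $k\le n$ and $\kappa=\tau+1$. The integer hull then has an extended formulation of size $(dn\Delta)^{O(\tau+1)}$ for every $b$.

Similarly, suppose that $A$ consists of variable bounds and $d_0\ge1$ other rows, with entries of absolute value at most $a$. Treat these rows as coupling constraints and use one block per variable along a path, rooting each $T_l$ at an end. Then $\kappa\le2d_0+1$ and $\Delta\le(d_0a)^{d_0}$. For fixed $d_0$ the formulation has size polynomial in $n$ and $a$, however large the bounds are.

### 3.3 Lower bounds on the number of cuts

A *general consistency cut* between two blocks is an equation $\sum_p\lambda_{1p}\varphi(p)=\sum_p\lambda_{2p}\varphi(p)$, where $\varphi$ is an arbitrary real function of the shared variables. This form includes the residue cuts and the encodings of Cifuentes et al. (2025) and Angulo and Dey (2026).

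**Proposition 4.** *For all integers $w\ge1$ and $D\ge2$ there is a pure integer program with two blocks, width $w$, $d=4w+2$, $n=3w+2$ and $\Delta\le3w^2D$ that has the following property. Every family of general consistency cuts that closes the gap of $(\mathsf{DW})$ for all integer $b$ has at least $D^w-w-1$ members.*

*Proof.* The shared vector is $x\in\mathbb Z^w$. Let $R=\{0,\dots,D-1\}^w$, and let $r\in R$ be a parameter that affects only the right-hand side. We minimize $t-t'$ over integer variables. Block 1 consists of

$$0\le x_v-r_v-Dy_v\le Dt\qquad(v=1,\dots,w),$$

and block 2 consists of

$$0\le x_v-r_v-Dy'_v\le D-1\quad(v=1,\dots,w),\qquad t'\le1,\qquad t'\le\sum_v(x_v-r_v-Dy'_v).$$

Let $\chi_r(x)$ be 0 if $x\equiv r\pmod D$ and 1 otherwise. For a given $x$, the least feasible $t$ and the greatest feasible $t'$ both equal $\chi_r(x)$. The optimal value is therefore 0.

To bound $\Delta$, divide the columns of $y$, $y'$ and $t$ by $D$. This leaves a matrix with entries $0,\pm1$. Without the last row and the column of $t$ it is totally unimodular, since each row has at most one $1$ and at most one $-1$. Expanding along that row and that column bounds every subdeterminant by $(2w+1)w\le3w^2$. Hence $\Delta\le3w^2D$.

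Suppose that a family has fewer than $D^w-w-1$ functions $\varphi$. Then some nonzero $\sigma\in\mathbb R^R$ is orthogonal to their restrictions to $R$, to the $w$ coordinate functions and to the constant function. After scaling, its positive part $\sigma^+$ and its negative part $\sigma^-$ are probability distributions. Choose $r$ with $\sigma(r)>0$. Let block 1 distribute $x$ according to $\sigma^+$ with $t=\chi_r(x)$, and let block 2 distribute $x$ according to $\sigma^-$ with $t'=\chi_r(x)$. This satisfies (2) and all cuts in the family, and its value is $(1-\sigma(r))-1<0$. ∎

For fixed $w$, these instances need $\Omega(\Delta^w)$ cuts, while Theorem 1 uses $O(\Delta^{2w+1})$. The next proposition shows that the use of several moduli is essential.

**Proposition 5.** *For every integer $D\ge2$ there is a matrix with $n=2$, $d=2D$ and $\Delta=D$, and a decomposition into two blocks, with the following property. If $P(\{m\})=\operatorname{conv}X$ for all integer $b$, then $m$ is a multiple of $\operatorname{lcm}(1,\dots,D-1)$.*

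*Proof.* Take two integer variables and the rows $\pm(1,-j)$ for $j=1,\dots,D$. All subdeterminants are at most $D$ in absolute value, and $D$ is an entry, so $\Delta=D$. Block 1 holds the two rows with $j=1$, and block 2 holds the others.

Suppose that $j-1$ does not divide $m$ for some $2\le j\le D$, and let $g=\gcd(j-1,m)$. Choose right-hand sides that impose $x_1=x_2$ and $x_1-jx_2=g$. Since $0<g<j-1$, we have $X=\emptyset$.

There is an integer $\xi_0$ with $(j-1)\xi_0\equiv-g\pmod m$. For all $\xi\equiv\xi_0\pmod m$, the points $(\xi,\xi)$ and $(g+j\xi,\xi)$ match one and the same pattern. Choose two such values of $\xi$ and weights for which their average is $-g/(j-1)$. Use the points $(\xi,\xi)$ in block 1 and the points $(g+j\xi,\xi)$ in block 2, and make the remaining right-hand sides large enough to allow them. The blocks then have the same average point, so $P(\{m\})\ne\emptyset$. ∎

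This least common multiple grows exponentially with $D$. On the same instances, Theorem 1 uses $D$ moduli of size $O(D^4)$. Thus the polynomial bound could not be obtained by sharpening the single period of Eisenbrand and Rothvoss (2026) or Ligthart (2026).

## 4 Temporal knapsack problem with multiplicities

Clausen et al. (2022) apply their cuts to the *temporal knapsack problem*. Each item has a positive integer weight and is active during a time interval, and the chosen items must respect a capacity at all times. Suppose that item $v$ may be chosen up to $U_v$ times. If the capacity constraints are grouped chronologically, the blocks form a chain. Binary expansion then needs $\prod_{v\in\mathcal X_{ij}}(U_v+1)$ patterns on the edge $ij$.

The capacity rows form a matrix with consecutive ones in each column, with the columns scaled by the weights. The unscaled matrix is totally unimodular. Hence every denominator of $A$ divides the least common multiple $W$ of the weights. By Theorem 1, the single modulus $3d^2(n+1)^2W^2$ gives the integer hull for all capacities, multiplicities and profits. For a fixed set of possible weights this modulus is polynomial in $n$ and $d$, although the subdeterminants can be exponential in $n$.

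## 5 Implementation

Residue cuts keep pricing within one block. For integer linking variables, the indicator $y_q\in\{0,1\}$ of a pattern $q$ is modeled with integer variables $\xi_v$ and the constraints

$$0\le x_v-q_v-m\xi_v\le(m-1)(1-y_q)\quad\forall v\in\mathcal X_{ij},\qquad\sum_{v\in\mathcal X_{ij}}(x_v-q_v-m\xi_v)\ge1-y_q.$$

No bound on $x_v$ is used. By Meyer's theorem, the convex hull of the extended block is generated by finitely many points and rays, so the master problem is an ordinary linear program.

To separate the cuts for a modulus $m$, reduce the columns of positive weight modulo $m$ and compare the total weight of each pattern on the two sides of each edge. The dictionary procedure of Clausen et al. (2022) does this without further changes. If cuts are never removed, Theorem 1 bounds the number of cut rounds independently of $b$ and $c$. The cuts are valid for every modulus, so an implementation can begin with small moduli and need not know $\Delta$. We have not carried out computational tests.

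## 6 Conclusion

We have shown that consistency of residues is enough to make a DW relaxation exact. The result needs none of the four conditions of the theorem of Clausen et al. (2022). For integer linking variables and fixed width, the number of cuts is polynomial in $d$, $n$ and $\Delta$ and does not depend on the ranges of the variables. The parameter $\Delta$ can still be exponential in the input size, and Proposition 4 shows that a dependence on it cannot be avoided.

Two questions remain open. The first is the exact exponent of $\Delta$, which lies between $w$ and $2w+1$. The second is whether a polynomial family exists for continuous linking variables and integer right-hand sides without the restriction on the columns in Corollary 1.
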